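# Gain–loss patterns and the stable equilibria of prospect-theoretic Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prospect theoretic Q-learning scheme of Borkar and Chandak, whose mean differential equation can have many stable equilibria. We ask whether a stable equilibrium is determined by its qualitative features, namely which actions are preferred and which values are perceived as gains. This is so, for all decision processes and all scalings of the valuation map $u$, if and only if $1/\sqrt{u'}$ is concave on each side of the reference point. The power maps of Tversky and Kahneman satisfy this condition, which gives the sharp bound of $2^s$ stable equilibria per greedy policy on $s$ states. Every S-shaped map that is twice continuously differentiable through the reference point violates it, and then exponentially many stable equilibria can look alike. For the power maps we also give a complex valued version of the scheme that converges almost surely, from every initial condition, to the stable equilibrium with prescribed features.

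**Keywords:** Q-learning; prospect theory; stable equilibria; Schwarzian derivative; Pick functions

## 1. Introduction

In prospect theory [2, 3], outcomes are valued through an S-shaped map $u$, convex below a reference point and concave above it. Borkar and Chandak [1] inserted such a map into Q-learning. When $u$ is steep, the contraction argument used for risk-sensitive problems [4] no longer applies and several equilibria can coexist. The uniqueness results of [1] concern regions in which all Q-values lie on one side of the reference point. Stable equilibria that mix gains and losses are exhibited there by an example, and are reported to be almost never reached in simulations.

This work is about the mixed equilibria. We attach to an equilibrium a *label*, consisting of its greedy policy and the set of Q-values that are perceived as gains. Can two agents in the same environment settle on the same behaviour, agree on what is a gain and what is a loss, and still hold different stable valuations? That is, does the label determine a stable equilibrium?

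The answer depends on a third order property of $u$. The following statements concern *regular* equilibria, which stay clear of ties and of the reference point. For almost all rewards and small noise, all equilibria are regular.

1. If $1/\sqrt{u'}$ is concave on gains and on losses, each label carries at most one stable equilibrium. Stable equilibria with a common policy are ordered exactly as their sets of gains (Theorem 3.2.1). Without exploration there are at most $2^s$ of them on $s$ states, and this is attained.
2. If the condition fails, then for every large multiple of $u$ a single label can carry exponentially many stable equilibria (Theorem 4.2.1). This covers the logistic map simulated in [1].
3. For the power maps of [3], and for some others, the stable equilibrium with a given label can be learnt from samples, from any initial condition, by letting the Q-values be complex (Theorem 5.2.1).

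We also show that the policy cannot be dropped from the label, even when all values are gains. This corrects a statement in [1].

Previous uniqueness results for non-contractive monotone maps in arbitrary dimension typically assume that the map is concave [5, 6] or convex [7]. At a mixed equilibrium it is neither. Guilberteau, Pouchol and Pouradier Duteil [8] use the convexity or concavity of $1/\sqrt{|f'|}$ to bound by three the number of equilibria of biological switches that reduce to a composition of scalar maps. This is the closest work we know, and the use of this quantity in one dimensional dynamics goes back at least to Singer [9]. No scalar reduction is available for a general transition kernel. For sigmoidal neural networks, stable equilibria have been located under conditions on the weights or in the high gain limit [10, 11]. Our uniqueness theorem restricts neither the kernel, the discount factor nor the steepness of $u$.

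Several tools are borrowed. Section 3 combines Löwner's secant inequality [12] with a case of Kingman's inequality for spectral radii [13]. Iteration in an upper half-plane is a known way of selecting the right solution of a fixed point equation in random matrix theory [14]. The local estimate in Section 5 is in the manner of Tsitsiklis [15].

Section 2 recalls the model. Section 3 proves uniqueness, and Section 4 proves its converse and the lower bounds. Section 5 treats the complex scheme. Section 6 gives two explicit examples, and Section 7 covers the variant in which the current reward is also distorted.

**Notation:** Inequalities between vectors are componentwise. The main symbols are collected below.

| Symbol | Meaning |
|---|---|
| $S$, $A$ | State and action spaces, of sizes $s$ and $r\ge2$ |
| $B=S\times A$ | State-action pairs, written $b=(i,v)$, $b'=(j,w)$ |
| $p$, $k$, $\alpha$ | Transition kernel, reward, discount factor |
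| $\epsilon$, $c$ | Exploration probability, bound on the noise |
| $u$, $\bar u$ | Valuation map, and its average over the noise |
| $F$, $J(q)$ | Mean update map and its Jacobian |
| $\pi$, $G(q)$ | Greedy policy and set of gains |
| $\rho(\cdot)$ | Spectral radius |
| $\mathbb H$ | The half-plane $\{z\in\mathbb C:\operatorname{Im}z>0\}$ |

## 2. Background

### 2.1. Prospect theoretic Q-learning

Let $\{X_n\}$ be a controlled Markov chain with controls $\{U_n\}$ and kernel $p(j|i,v)$, irreducible under every policy. Fix $\alpha\in(0,1)$, $\epsilon\in[0,1)$ and $c\ge0$. Let the $\xi_n(b)$ be i.i.d. with values in $[-c,c]$. The stepsizes $a(n)\in(0,1]$ satisfy $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Write
$$Y_n=(X_n,U_n),\qquad \mu(b,n)=\sum_{m\le n}I\{Y_m=b\},\qquad \gamma_n(b)=a(\mu(b,n))\,I\{Y_n=b\}.$$
The scheme of [1] is
$$Q_{n+1}(b)=Q_n(b)+\gamma_n(b)\Big(k(b)+\alpha u\big(Q_n(Y_{n+1})-\xi_n(Y_{n+1})\big)-Q_n(b)\Big).\tag{1}$$
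With probability $1-\epsilon$, the action $U_{n+1}$ maximizes $(Q_n-\xi_n)(X_{n+1},\cdot)$. Otherwise it is uniform over the remaining actions.

The associated o.d.e. is $\dot q=F(q)-q$, where
$$F_{i,v}(q)=k(i,v)+\alpha\sum_jp(j|i,v)\,E\Big[(1-\epsilon)u(\tilde q(j,w_j^*))+\frac{\epsilon}{r-1}\sum_{w\ne w_j^*}u(\tilde q(j,w))\Big].\tag{2}$$
Here $\tilde q=q-\xi_0$, and $w_j^*$ maximizes $\tilde q(j,\cdot)$. The expression does not depend on how ties are broken. An *equilibrium* is a fixed point of $F$.

### 2.2. Valuation maps

We put the reference point at $0$.

**Definition 1.** A map $u:\mathbb R\to\mathbb R$ is *S-shaped* if:

- it is continuous, with $u(0)=0$;
- it is convex on $(-\infty,0]$ and concave on $[0,\infty)$;
- it is $C^2$ with $u'>0$ away from $0$, and $u'(x)\to0$ as $|x|\to\infty$.

A kink or an infinite slope at $0$ is allowed, and rewards may have either sign. In [1] rewards are positive and $u$ maps $[0,K+c]$ into $[0,K]$, where $K=k_{\max}/(1-\alpha)$. This is a matter of translation. Replacing $q$, $k$ and $u(x)$ by $q+C$, $k+(1-\alpha/2)C$ and $u(x-C)+C/2$ leaves the dynamics unchanged. Since $u(x)=o(|x|)$, it gives the normalization of [1] for large $C$.

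**Condition 1.** The function $1/\sqrt{u'}$ is concave on $(-\infty,0)$ and on $(0,\infty)$.

For $C^3$ maps this reads $u'u'''\ge\frac32(u'')^2$, i.e., the Schwarzian derivative is nonnegative. On gains it says that absolute prudence $-u'''/u''$ is at least $3/2$ times absolute risk aversion $-u''/u'$. The condition is unaffected by multiplying $u$ by a positive constant.

It holds for the Tversky–Kahneman maps
$$u(x)=x^{\beta_+}\ \ (x\ge0),\qquad u(x)=-\lambda(-x)^{\beta_-}\ \ (x<0),\qquad \beta_\pm\in(0,1),\ \lambda>0.\tag{3}$$
It also holds for the $C^1$ maps $\operatorname{sgn}(x)\log(1+|x|)$ and $x/(1+|x|)$.

It fails for the exponential map $\operatorname{sgn}(x)(1-e^{-|x|})$. It also fails for every S-shaped map that is $C^2$ on all of $\mathbb R$, such as the logistic map. For such a map $1/\sqrt{u'}$ has derivative zero at its minimum $0$. Concavity on $(0,\infty)$ would make it constant there, contradicting $u'\to0$.

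The following reformulation is classical [12].

**Lemma 2.2.1.** *Condition 1 holds if and only if*
$$u(y)-u(x)\le(y-x)\sqrt{u'(x)u'(y)}\tag{4}$$
*for all nonzero $x<y$ of the same sign.*

*Proof.* Let $\psi=1/\sqrt{u'}$, and let $\ell$ be the affine function that agrees with $\psi$ at $x$ and $y$. The left side of (4) is $\int_x^y\psi^{-2}$. The right side is $(y-x)/(\psi(x)\psi(y))=\int_x^y\ell^{-2}$. If $\psi$ is concave, then $\psi\ge\ell$ on $[x,y]$ and (4) follows.

If $\psi$ is not concave on one of the half-lines, it lies strictly below one of its chords somewhere. Take for $(x,y)$ a component of the open set where it does so. Then $\psi<\ell$ on $(x,y)$ and (4) fails. ∎

## 3. Labels of equilibria

### 3.1. Regular equilibria

**Definition 2.** A point $q\in\mathbb R^B$ is *regular* if $|q(b)|>c$ for all $b$, and each state $j$ has an action $\pi(j)$ with $q(j,\pi(j))>q(j,w)+2c$ for all $w\ne\pi(j)$. We call $\pi$ its *greedy policy*.

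Set $\pi_\epsilon(w|j)=1-\epsilon$ if $w=\pi(j)$, and $\pi_\epsilon(w|j)=\epsilon/(r-1)$ otherwise. Call $(j,w)$ *active* if $\pi_\epsilon(w|j)>0$. All pairs are active when $\epsilon>0$, and exactly one per state is active when $\epsilon=0$.

**Definition 3.** The *label* of a regular point $q$ is $(\pi,G(q))$, where $G(q)$ is the set of active pairs $b$ with $q(b)>0$.

Let $\xi$ be a scalar variable with the law of the noise, and put
$$\bar u(x)=E\,u(x-\xi),\qquad P_\pi\big((i,v),(j,w)\big)=p(j|i,v)\,\pi_\epsilon(w|j).$$
Near a regular point the noise cannot change the maximizer in (2). There, with $\bar u$ applied componentwise,
$$F(q)=k+\alpha P_\pi\bar u(q),\qquad J(q)=\alpha P_\pi\operatorname{diag}(\bar u'(q)).\tag{5}$$

A *stable equilibrium* will mean a regular equilibrium with $\rho(J(q))<1$. Since $J(q)$ is nonnegative, $\rho(J(q))$ is one of its eigenvalues. So a regular equilibrium is exponentially stable for the o.d.e. if $\rho(J(q))<1$, and unstable if $\rho(J(q))>1$. The next lemma shows that typically nothing else occurs.

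**Lemma 3.1.1.** *Fix $u$, $p$, $\alpha$ and $\epsilon_0\in[0,1)$. For $k$ outside a Lebesgue null set, the following holds for all $(\epsilon,c)$ sufficiently close to $(\epsilon_0,0)$. There are finitely many equilibria, each is regular, and $I-J(q)$ is invertible at each. Their number, greedy policies, signs and stability are the same as at $(\epsilon_0,0)$.*

*Proof.* Take $(\epsilon,c)=(\epsilon_0,0)$ and let $\Psi(q)=q-F(q)+k$. This map does not depend on $k$, and the equilibria form the set $\Psi^{-1}(k)$.

The hyperplanes $q(b)=0$ and $q(j,w)=q(j,w')$ partition $\mathbb R^B$ into finitely many relatively open polyhedra, and $\Psi$ is $C^1$ on each. The images of the lower dimensional polyhedra are null. By Sard's theorem, so is the set of critical values on the full dimensional ones. For all other $k$, every equilibrium is regular with $I-J(q)$ invertible, and is therefore isolated.

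Since $u(x)=o(|x|)$, the equilibria for all $\epsilon$ and all $c\le1$ lie in one compact set. In particular $\Psi^{-1}(k)$ is finite. As $(\epsilon,c)\to(\epsilon_0,0)$, the map $F$ converges uniformly on compact sets, and in $C^1$ near each point of $\Psi^{-1}(k)$. By the inverse function theorem each of these points continues to a unique nearby equilibrium, and by compactness there are no others. Finally, $\rho(J(q))\ne1$ at these points, so stability is preserved. ∎

### 3.2. A comparison theorem and its consequences

**Theorem 3.2.1.** *Assume Condition 1. Let $q$ and $q'$ be regular equilibria for rewards $k\le k'$ respectively, all other data being the same. Suppose that they have the same greedy policy and that $G(q)\subseteq G(q')$. Then*
$$q\le q'\qquad\text{or}\qquad\rho(J(q))\,\rho(J(q'))\ge1.$$

*Proof.* Let $x<y$ both lie in $(c,\infty)$ or both in $(-\infty,-c)$. By (4) and the Cauchy–Schwarz inequality,
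$$\bar u(y)-\bar u(x)\le(y-x)\,E\sqrt{u'(x-\xi)u'(y-\xi)}\le(y-x)\sqrt{\bar u'(x)\bar u'(y)}.\tag{6}$$

Let $z=(q-q')^+$. We claim that for every active $b$,
$$\bar u(q(b))-\bar u(q'(b))\le\sqrt{\bar u'(q(b))\,\bar u'(q'(b))}\;z(b).\tag{7}$$
If $z(b)=0$, the left side is at most $0$. If $z(b)>0$, then $q(b)$ and $q'(b)$ have the same sign, because $q(b)>0>q'(b)$ would contradict $G(q)\subseteq G(q')$. So (6) applies, and the claim follows.

Write $J=J(q)$, $J'=J(q')$ and $M(b,b')=\sqrt{J(b,b')J'(b,b')}$. The columns of $P_\pi$ at inactive pairs vanish. Subtracting the two equilibrium equations and using (5), (7) and $k\le k'$, we get $q-q'\le Mz$. As $Mz\ge0$, this gives $z\le Mz$, and hence $z\le M^nz$ for all $n$.

Expand $M^nz$ as a sum over paths of length $n$ and apply Cauchy–Schwarz again:
$$z(b)^2\le\big((M^nz)(b)\big)^2\le(J^nz)(b)\,\big((J')^nz\big)(b).$$
If $z\ne0$, it follows that $\|J^n\|_\infty\|(J')^n\|_\infty\ge1$ for all $n$. Taking $n$th roots and letting $n\to\infty$ gives $\rho(J)\rho(J')\ge1$. ∎

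**Corollary 3.2.1.1.** *Assume Condition 1.*

1. *Each label is carried by at most one stable equilibrium. On the open set of rewards for which it exists, this equilibrium is a $C^1$ nondecreasing function of $k$.*
2. *For stable equilibria with the same greedy policy, $q\le q'$ if and only if $G(q)\subseteq G(q')$.*
3. *If $\epsilon=0$, there are at most $2^s$ stable equilibria per greedy policy, and at most $(2r)^s$ in all. For almost every $k$ and all sufficiently small $\epsilon$ and $c$, the same bounds hold for all Lyapunov stable equilibria of the o.d.e.*
4. *For arbitrary $\epsilon$, there are at most $(er)^s$ stable equilibria per greedy policy.*

*Proof.* For stable equilibria the second alternative of the theorem is impossible. This gives monotonicity in $k$ and the nontrivial direction of 2. Applying it in both directions gives uniqueness. Openness and smoothness follow from the implicit function theorem.

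Claim 3 follows by counting labels and using Lemma 3.1.1 with $\epsilon_0=0$.

For 4, note that by (2) every equilibrium has the form $q(i,v)=k(i,v)+\sum_jp(j|i,v)y_j$ with $y\in\mathbb R^s$. A family of $sr$ affine functions on $\mathbb R^s$ has at most $\sum_{l\le s}\binom{sr}{l}\le(er)^s$ strict sign patterns. ∎

Thus, under Condition 1, an agent who moves from one stable equilibrium to another must change an action or reclassify an outcome.

## 4. Multiple stable equilibria

### 4.1. From networks to decision processes

It is easier to construct examples without requiring the weights to be probabilities. A *network* on $n$ nodes is a system
$$x_i=\max_{v\in A}\Phi_{i,v}(x),\qquad\Phi_{i,v}(x)=\kappa_{i,v}+\sum_{j=1}^nW_{i,v,j}\,u(x_j),\qquad W_{i,v,j}\ge0.$$
Call a solution $x$ *good* if:

- each maximum is attained at a unique action $\pi(i)$;
- no $\Phi_{i,v}(x)$ is zero;
- the matrix $(W_{i,\pi(i),j}\,u'(x_j))_{i,j}$ has spectral radius less than $1$.

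**Lemma 4.1.1.** *Take finitely many good solutions of a network. Let $s>n$ and $\alpha L>\max_{i,v}\sum_jW_{i,v,j}$. Then there is a decision process on $s$ states, with all transition probabilities positive, with the following property. For the valuation map $Lu$ and all sufficiently small $\epsilon,c\ge0$, the given solutions correspond to distinct stable equilibria. On the states $i\le n$, these have the maximizers and the signs of $\Phi_{i,v}(x)$. On the other states the greedy action is $1$ and all Q-values are positive.*

*Proof.* Choose $t>1$ with $\alpha Lu'(t)<1$. Make the states $i>n$ absorbing, with rewards $k(i,1)=t-\alpha Lu(t)$ and $k(i,v)=k(i,1)-1$ for $v\ne1$. For $i,j\le n$, let $p(j|i,v)=W_{i,v,j}/(\alpha L)$ and send the remaining probability to state $s$. For $i\le n$, let
$$k(i,v)=\kappa_{i,v}-\alpha L\,p(s|i,v)\,u(t).$$

Given a good solution $x$, put $q(i,v)=\Phi_{i,v}(x)$ for $i\le n$. For $i>n$, put $q(i,1)=t$ and $q(i,v)=t-1$ for $v\ne1$. For $\epsilon=c=0$ this is a regular equilibrium. The columns of $J(q)$ at non-greedy pairs vanish. On the greedy pairs $J(q)$ is block triangular, with diagonal blocks $(W_{i,\pi(i),j}u'(x_j))$ and $\alpha Lu'(t)I$. Hence $\rho(J(q))<1$.

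Now replace $p$ by $(1-\delta)p+\delta/s$, with $\delta>0$ small, and let $\epsilon$ and $c$ be small. By (5), this is a $C^1$-small perturbation of $F$ near each of the finitely many equilibria. They persist with the same maximizers, signs and stability. ∎

### 4.2. Necessity of Condition 1

Small multiples of a Lipschitz map $u$ make $F$ a contraction, whatever the shape of $u$. So a converse to Corollary 3.2.1.1 has to allow $u$ to be scaled.

**Theorem 4.2.1.** *Suppose that the S-shaped map $u$ violates Condition 1. Then there are an integer $m$ and a constant $L_0$, depending only on $u$, with the following property. For all $s>m$, $r\ge2$ and $\alpha L>L_0$, some decision process with valuation map $Lu$ has, for all sufficiently small $\epsilon,c\ge0$, at least $2^{\lfloor(s-1)/m\rfloor}$ stable equilibria with the same label.*

*Proof.* Write $D(x,y)=(u(y)-u(x))/(y-x)$. By Lemma 2.2.1 there are nonzero $x_0<y_0$ of the same sign such that
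$$\sigma_1=\log\frac{u'(x_0)}{D(x_0,y_0)},\qquad\sigma_2=\log\frac{u'(y_0)}{D(x_0,y_0)}$$
satisfy $\sigma_1+\sigma_2<0$. We add further nodes that shift the two terms in opposite directions until both are negative.

Choose $\theta\ne0$ with $\sigma_1<\theta<-\sigma_2$. Since $u'$ is positive and tends to $0$ at $\pm\infty$, the second derivative $u''$ takes both signs. Choose $t\ne0$ such that $u''(t)$ has the sign of $\theta$. For a large integer $N$, put
$$h=\frac{\theta\,u'(t)}{N\,u''(t)}>0,\qquad x_i=t-h,\quad y_i=t+h\qquad(1\le i\le N).$$
For large $N$, both $x_i$ and $y_i$ have the sign of $t$. Since $D(t-h,t+h)=u'(t)+o(h)$,
$$\log\frac{u'(t\mp h)}{D(t-h,t+h)}=\mp\frac\theta N+o(1/N).\tag{8}$$

Take indices modulo $m=N+1$, and define
$$W_i=\frac{y_i-x_i}{u(y_{i+1})-u(x_{i+1})}>0,\qquad\kappa_i=x_i-W_i\,u(x_{i+1}).$$
Both $x$ and $y$ solve the cyclic system $z_i=\kappa_i+W_iu(z_{i+1})$, and they have the same signs.

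The Jacobian of this system at $z$ is a weighted cyclic permutation matrix. Its spectral radius $\rho_z$ therefore satisfies
$$\rho_z^m=\prod_iW_i\,u'(z_{i+1})=\prod_i\frac{u'(z_i)}{D(x_i,y_i)}.$$
By (8), as $N\to\infty$,
$$m\log\rho_x\to\sigma_1-\theta<0,\qquad m\log\rho_y\to\sigma_2+\theta<0.$$
Fix $N$ so large that $\rho_x<1$ and $\rho_y<1$.

Use this system for action $1$. Give the other actions the same weights and the constants $\kappa_i-R$, where $R>\max_i|y_i|$. These actions are never greedy at $x$ or $y$, and their values there are negative. So $x$ and $y$ are good solutions with the same maximizers and signs.

The union of $\lfloor(s-1)/m\rfloor$ disjoint copies of this network has $2^{\lfloor(s-1)/m\rfloor}$ such solutions. Apply Lemma 4.1.1 with $L_0=\max_iW_i$. ∎

Together with Corollary 3.2.1.1, this answers the question of the introduction.

**Corollary 4.2.1.1.** *Let $u$ be S-shaped. Stable equilibria are determined by their labels, for every decision process, all $\epsilon$ and $c$, and every valuation map $Lu$ with $L>0$, if and only if $u$ satisfies Condition 1.*

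### 4.3. Additional results on the number of equilibria

The first part of the next theorem shows that the bound $2^s$ is sharp. It is the usual weak coupling construction, cf. [10]. The second part shows that the policy is needed in the label.

**Theorem 4.3.1.** *Let $u$ be S-shaped, let $s,r\ge2$, and let $\alpha L$ be sufficiently large. Each of the following occurs for some decision process with valuation map $Lu$, for all sufficiently small $\epsilon$ and $c$.*

1. *There are $2^s$ stable equilibria with the same greedy policy.*
2. *There are $(r+1)^{s-1}$ stable equilibria, and in $r^{s-1}$ of them all Q-values are gains.*

*Proof.* 1. Make every state absorbing, with $k(i,1)=0$ and $k(i,v)=-R$ for $v\ne1$, where $R$ is large. The function $\alpha Lu(x)-x$ is concave on $[0,\infty)$, is positive at $1$, and tends to $-\infty$. So it has a positive zero with negative derivative. In the same way it has a negative zero with negative derivative. Choosing one of the two zeros in each state gives $2^s$ stable equilibria for $\epsilon=c=0$. Now perturb as in Lemma 4.1.1.

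2. Choose $0<t_1<\dots<t_r$ close together in an interval where $u''<0$. Consider the one node network
$$\Phi_v(x)=t_v+(1-\delta)\frac{u(x)-u(t_v)}{u'(t_v)}.$$
For $\delta=0$, concavity gives $\Phi_v(x)<x$ for all $x\ge0$ other than $t_v$. Hence for small $\delta>0$,
$$\Phi_v(t_v)=t_v,\qquad\Phi_v'(t_v)=1-\delta,\qquad0<\Phi_w(t_v)<t_v\ \ (w\ne v),\qquad\Phi_1(0)<0.$$
So each $t_v$ is a good solution at which all action values are positive.

Action $1$ has the smallest weight and is the maximizer at $t_1$. It is therefore the unique maximizer for all $x\le t_1$. On $(-\infty,0]$ the function $\Phi_1(x)-x$ is convex, is negative at $0$, and tends to $+\infty$ as $x\to-\infty$. It has a negative zero with negative derivative, which is one more good solution.

Apply Lemma 4.1.1 to $s-1$ disjoint copies of this network. ∎

Theorem 4.2.2 of [1], in the arXiv numbering, asserts that the all-gain region contains at most one stable equilibrium when all equilibria are hyperbolic. Part 2, with $s=2$ and logistic $u$, gives $r$ of them.

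The hyperbolicity hypothesis can be met in this example. By Lemma 3.1.1, a small change of $k$ makes $I-J(q)$ invertible at all equilibria. By (5), the nonzero eigenvalues of $J(q)$ are those of a nonnegative $2\times2$ matrix, so they are real.

The argument in [1] deduces an ordering of Perron roots from an ordering of row sums, which can fail when the greedy action changes. Theorem 4.1.3 of [1], on the regions where $\alpha u'<1$, is not affected.

## 5. Learning a prescribed equilibrium

### 5.1. Modified Q-learning scheme

A stable equilibrium can lie arbitrarily close to the boundary of its domain of attraction (see Section 6). We now show that its label is nevertheless enough to find it, under the following condition.

**Condition 2.** The restrictions of $u$ to $(0,\infty)$ and $(-\infty,0)$ extend to holomorphic functions $u_+$ on $\mathbb C\setminus(-\infty,0]$ and $u_-$ on $\mathbb C\setminus[0,\infty)$, and both map $\mathbb H$ into $\mathbb H$.

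In other words, both branches are Pick functions. By Löwner's theorem [12] this implies Condition 1. It holds for (3), with $u_+(z)=z^{\beta_+}$ and $u_-(z)=-\lambda(-z)^{\beta_-}$, using principal branches. It also holds for $\operatorname{sgn}(x)\log(1+|x|)$ and $x/(1+|x|)$.

Let $\epsilon>0$, and fix a policy $\pi$ and a set $G\subseteq B$. Put $u_b=u_+$ for $b\in G$ and $u_b=u_-$ for $b\notin G$. Choose actions according to $\pi_\epsilon$, so that $\{Y_n\}$ is an irreducible Markov chain with matrix $P_\pi$. Let $\{\xi_n\}$ now be i.i.d. copies of the scalar $\xi$, independent of the chain. Starting from $Z_0\in\mathbb H^B$, iterate
$$Z_{n+1}(b)=Z_n(b)+\gamma_n(b)\Big(k(b)+\alpha\,u_{Y_{n+1}}\big(Z_n(Y_{n+1})-\xi_n\big)-Z_n(b)\Big).\tag{9}$$

This is (1) with the policy and the branches of $u$ fixed in advance. Like (1), it needs no knowledge of $p$. Each updated component is a convex combination of two points of $\mathbb H$. So for every sample path, each step of (9) is a holomorphic map of $\mathbb H^B$ into itself.

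We first record an averaging property that does not involve the iterates. Define
$$\Pi_{N,n}(b)=\prod_{m=N}^{n-1}(1-\gamma_m(b)),\qquad\omega_{m,n}(b)=\gamma_m(b)\,\Pi_{m+1,n}(b),$$
so that $\sum_{m=N}^{n-1}\omega_{m,n}(b)=1-\Pi_{N,n}(b)$. For a continuous real function $f$ on $B\times[-c,c]$, write
$$f_m=f(Y_{m+1},\xi_m),\qquad\bar f(b)=\sum_{b'}P_\pi(b,b')\,Ef(b',\xi),$$
$$e_N(f)=\max_b\,\sup_{n>N}\Big|\sum_{m=N}^{n-1}\omega_{m,n}(b)\big(f_m-\bar f(b)\big)\Big|.$$

**Lemma 5.1.1.** *Almost surely, $\Pi_{N,n}(b)\to0$ as $n\to\infty$ for all $N$ and $b$, and $e_N(f)\to0$ as $N\to\infty$ for all continuous $f$.*

*Proof.* Almost surely each $b$ is visited infinitely often. Then $\sum_m\gamma_m(b)=\infty$, which gives the first claim.

Since $\sum_m\gamma_m(b)^2\le\sum_na(n)^2$, the partial sums of $\sum_m\gamma_m(b)(f_m-\bar f(b))$ form an $L^2$-bounded martingale. So this series converges almost surely. The factors $\Pi_{m+1,n}(b)$ lie in $[0,1]$ and are nondecreasing in $m$. Summation by parts therefore gives
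$$e_N(f)\le\max_b\sup_{N\le l<n}\Big|\sum_{m=l}^{n-1}\gamma_m(b)\big(f_m-\bar f(b)\big)\Big|\longrightarrow0.$$
This holds simultaneously for a countable dense set of functions $f$. It extends to all continuous $f$ because $|e_N(f)-e_N(g)|\le2\|f-g\|_\infty$. ∎

### 5.2. Global convergence

**Theorem 5.2.1.** *Assume Condition 2. With probability one, the following hold for all $Z_0\in\mathbb H^B$ simultaneously.*

1. *If there is a stable equilibrium $q$ with label $(\pi,G)$, then $Z_n\to q$.*
2. *If $Z_n$ converges to a regular real point $q$ with label $(\pi,G)$, then $q$ is an equilibrium and $\rho(J(q))\le1$.*

*Proof.* Fix a sample path on which Lemma 5.1.1 holds. Let $q$ be any regular real point with label $(\pi,G)$, and let $f(b,y)=\alpha u(q(b)-y)$. Then $k+\bar f=F(q)$ by (5). Unrolling (9) from time $N$ gives
$$Z_n(b)-F_b(q)=\Pi_{N,n}(b)\big(Z_N(b)-F_b(q)\big)+\sum_{m=N}^{n-1}\omega_{m,n}(b)\big(f_m-\bar f(b)+R_m\big),\tag{10}$$
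where $R_m=\alpha u_{Y_{m+1}}(Z_m(Y_{m+1})-\xi_m)-f_m$.

*Part 1, local step.* Let $q=F(q)$ be stable, and write $J=J(q)$. Choose $\theta\in(\rho(J),1)$ and let $\eta=\sum_{n\ge0}\theta^{-n}J^n\mathbf 1$. Then $\eta\ge\mathbf 1$ and $J\eta=\theta(\eta-\mathbf 1)$. We use the norm $\|z\|=\max_b|z(b)|/\eta(b)$.

For small $\delta\in(0,1]$, the function
$$g(b,y)=\alpha\,\eta(b)\max_{|\zeta|\le\delta\eta(b)}\big|u_b'(q(b)-y+\zeta)\big|$$
is well defined and continuous. As $\delta\to0$ we have $\bar g\to J\eta$, so we may fix $\delta$ with $\bar g\le\theta\eta$. Put $e_N=e_N(f)+e_N(g)$.

Suppose that $\|Z_m-q\|\le\Delta\le\delta$ for $N\le m<n$. Then $|R_m|\le\Delta g_m$ for these $m$, and (10) yields
$$\frac{|Z_n(b)-q(b)|}{\eta(b)}\le\Pi_{N,n}(b)\,\|Z_N-q\|+\big(1-\Pi_{N,n}(b)\big)\theta\Delta+e_N.\tag{11}$$

Fix $N$ with $e_N\le(1-\theta)\delta$. Start (9) at time $N$ from any point of
$$O=\{z\in\mathbb H^B:\|z-q\|<\theta\delta\},$$
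which is open and nonempty. By (11) and induction, $\|Z_n-q\|\le\delta$ for all $n\ge N$.

For $M\ge N$ let $\Delta_M=\sup_{m\ge M}\|Z_m-q\|$, and let $\Delta_\infty=\lim_M\Delta_M$. Apply (11) from time $M$ and let $n\to\infty$. This gives $\Delta_\infty\le\theta\Delta_M+e_M$. Letting $M\to\infty$, we get $\Delta_\infty=0$.

*Part 1, global step.* Let $T_n:\mathbb H^B\to\mathbb H^B$ be the holomorphic map $Z_N\mapsto Z_n$. For each $b$, the functions
$$z\mapsto\frac1{T_n(z)(b)+\mathrm i}$$
are holomorphic and bounded by $1$. By the local step they converge on $O$ to the constant $1/(q(b)+\mathrm i)$.

By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly on $\mathbb H^B$. Since $\mathbb H^B$ is connected, the identity theorem shows that its limit is the same constant. Hence $T_n(z)\to q$ for every $z\in\mathbb H^B$. Every $Z_0\in\mathbb H^B$ leads to some $Z_N\in\mathbb H^B$, so Part 1 follows.

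*Part 2.* If $Z_n\to q$, then $R_m\to0$. Letting $n\to\infty$ and then $N\to\infty$ in (10) gives $q=F(q)$.

Suppose that $\rho=\rho(J(q))>1$. Take a nonzero $\eta\ge0$ with $J(q)\eta=\rho\eta$, and $\theta<1$ with $\theta\rho>1$. Now let $g(b,y)=\alpha\eta(b)u'(q(b)-y)$, so that $\bar g=\rho\eta$.

For real $x$ in the domain of $u_b$ we have $\operatorname{Im}u_b(x+\mathrm it)=\int_0^t\operatorname{Re}u_b'(x+\mathrm i\tau)\,d\tau$. Since $Z_m\to q$, there is thus an $N$ such that
$$\operatorname{Im}u_b(Z_m(b)-y)\ge\theta\,u'(q(b)-y)\operatorname{Im}Z_m(b)\qquad(m\ge N,\ b\in B,\ |y|\le c).$$
Enlarge $N$ so that also $\theta(\rho\eta(b)-e_N(g))\ge\eta(b)$ whenever $\eta(b)>0$. Since $Z_N\in\mathbb H^B$, there is a $t>0$ with $\operatorname{Im}Z_N\ge t\theta\rho\,\eta$.

We show by induction that $\operatorname{Im}Z_n\ge t\eta$ for all $n\ge N$. This holds at $n=N$, and it is trivial in the components where $\eta(b)=0$. In the other components, the induction hypothesis gives $\operatorname{Im}R_m\ge t\theta g_m$ for $N\le m<n$. The imaginary part of (10) then gives
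$$\operatorname{Im}Z_n(b)\ge\Pi_{N,n}(b)\,t\theta\rho\,\eta(b)+t\theta\sum_{m=N}^{n-1}\omega_{m,n}(b)\,g_m\ge t\theta\big(\rho\eta(b)-e_N(g)\big)\ge t\eta(b).$$
This contradicts $\operatorname{Im}Z_n\to0$. ∎

In the situation of Lemma 3.1.1 the case $\rho(J(q))=1$ does not occur. There, (9) converges to a regular real point with the prescribed label if and only if that label belongs to a stable equilibrium.

For $\epsilon=0$, Part 1 holds with the same proof for the iteration restricted to the active pairs. Their values determine the equilibrium through (5).

## 6. Examples

Take two states that lead to each other deterministically, with $\epsilon=c=0$ and valuation map $Lu$. Let action $1$ earn $\kappa$ in the first state and $-\kappa$ in the second, and let the other actions earn much less. With $W=\alpha L$, the greedy Q-values at an equilibrium satisfy
$$q_1=\kappa+Wu(q_2),\qquad q_2=-\kappa+Wu(q_1).$$

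**The logistic map.** Up to affine changes this is $u=\tanh$. Take $W=3/(\tanh4-\tanh1)$ and $\kappa=1+W\tanh4$. Then $(1,-4)$ and $(4,-1)$ are equilibria with the same label. At both of them,
$$\rho(J)=\frac{W}{\cosh1\,\cosh4}=\frac3{\sinh3}<0.3.$$
So for the logistic map the label fails to determine the stable equilibrium already with two states.

**The square root map.** Take $u(x)=\operatorname{sgn}(x)\sqrt{|x|}$, $W=2$ and $\kappa=3+\delta^2$, where $0<\delta<1$. With $t=\sqrt{4+\delta^2}-1$, the points
$$q^0=(t^2,-t^2),\qquad q^\pm=\big((1\pm\delta)^2,\,-(1\mp\delta)^2\big)$$
are equilibria with the same label. Here $\rho(J(q^0))=1/t<1$ and $\rho(J(q^\pm))=(1-\delta^2)^{-1/2}>1$. So the restriction to stable equilibria in Corollary 3.2.1.1 is needed.

The unstable equilibria are within $O(\delta)$ of $q^0$. The real domain of attraction of $q^0$ therefore contains no ball around it of larger radius. In contrast, (9) converges to $q^0$ from all of $\mathbb H^2$.

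## 7. Alternative Formulation

In Section 6 of [1], the map $u$ is applied to the current reward and the future return together. Near a point whose greedy policy $\pi$ wins by more than $2c$ in each state, the mean update is
$$\widetilde F_b(q)=\sum_{b'}P_\pi(b,b')\,E\,u\big(k(b)+\alpha(q(b')-\xi)\big).$$
Gains and losses are now attached to transitions. Call such a point regular if $|k(b)+\alpha q(b')|>\alpha c$ whenever $P_\pi(b,b')>0$. Let $\widetilde G(q)$ be the set of these transitions $(b,b')$ for which $k(b)+\alpha q(b')>0$. Let $\widetilde J$ be the Jacobian of $\widetilde F$.

**Theorem 7.1.** *Assume Condition 1. Let $q,q'$ be regular fixed points of $\widetilde F$ with the same greedy policy and with $\widetilde G(q)\subseteq\widetilde G(q')$. Then $q\le q'$ or $\rho(\widetilde J(q))\rho(\widetilde J(q'))\ge1$. In particular, $(\pi,\widetilde G)$ determines a stable equilibrium.*

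*Proof.* Let $z=(q-q')^+$. If $P_\pi(b,b')>0$ and $z(b')>0$, then $k(b)+\alpha q(b')$ and $k(b)+\alpha q'(b')$ have the same sign. Apply (6) to these two numbers, with noise $\alpha\xi$. The terms with $z(b')=0$ contribute at most $0$ to $\widetilde F_b(q)-\widetilde F_b(q')$. Summing over $b'$, we get
$$z(b)\le\sum_{b'}\sqrt{\widetilde J(q)(b,b')\,\widetilde J(q')(b,b')}\;z(b').$$
The last paragraph of the proof of Theorem 3.2.1 now applies unchanged. ∎

## 8. Conclusions

We have shown that the greedy policy and the pattern of gains and losses identify a stable equilibrium of prospect theoretic Q-learning exactly when $1/\sqrt{u'}$ is concave on each side of the reference point. Power maps and smooth sigmoids therefore give qualitatively different models, although their graphs look alike. For power maps, every stable equilibrium is also the almost sure global limit of a complex version of the learning scheme.

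Three questions remain. Under Condition 1, with small exploration, the largest total number of stable equilibria lies between $(r+1)^{s-1}$ and $(2r)^s$, and we have not determined its growth rate. For noise of a fixed size, our results do not cover equilibria within noise range of a tie or of the reference point. Finally, we do not know whether a globally convergent scheme like (9) exists under Condition 1 alone.
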